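# Non-Stationary Policy Deployment with a Known Order of Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-stationary off-policy optimization cuts a log into stationary segments, learns a sub-policy for each, and switches between the sub-policies online. With $K$ actions, $T$ rounds and $S$ online segments, the known switching regret is $\tilde O(\sqrt{SKT})$. This bound ignores the order in which the segments were logged. We determine how much the order helps when deployment repeats part of a long log, from an unknown starting point and at an unknown pace. With $X$ contexts, the minimax regret is
$$\tilde\Theta\Big(\sqrt{KT}+\big(K\min\{X,K\}\big)^{1/4}\sqrt{ST}\Big).$$
Without contexts, the order lowers the price of switching from $K^{1/2}$ to $K^{1/4}$, and no further. With at least $K$ contexts, it saves at most logarithmic factors. The lower bound holds even when every sub-policy is exactly optimal. The upper bound is attained in polynomial time and allows arbitrary oblivious rewards.

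## 1 Introduction

The regimes seen by a recommender system often follow a pattern. One user intent leads to the next, and seasonal demand passes through the same stages. Logged data record the order of these stages. They say much less about where a new deployment begins, or how long each stage will last.

Hong et al. (2021) proposed a two-phase method for such environments. A change-point detector splits the log, and one sub-policy is learned per segment. The sub-policies are then deployed as experts of Exp4.S (Luo et al., 2018), which adds $\tilde O(\sqrt{SKT})$ to the regret. In their analysis of the detector, the latent states are visited as $1,2,3,\dots$, so the sub-policies come in a known order. Exp4.S makes no use of it.

We ask how far the deployment term can be improved if the online states follow this order. If the change times were known, only the starting point would have to be learned, and the regret would be $\tilde O(\sqrt{KT})$. Each change also has a single possible destination. One might therefore expect regret $\tilde O(\sqrt{(K+S)T})$.

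We show that this is false, and we find the correct rate. Suppose that the online order consists of $J$ excerpts of a long logged order. Then the minimax regret is
$$\sqrt{JKT}+\big(K\min\{X,K\}\big)^{1/4}\sqrt{ST},\tag{1}$$
up to logarithmic factors. The case $J=S$ is unrestricted switching. The second term is the price of not knowing the pace. It depends polynomially on the number of contexts, although unrestricted switching regret does not.

## 2 Background

We write $c,C$ for positive absolute constants. A *segment* of a sequence is a maximal run of equal entries.

### 2.1 Two-Phase Optimization

In the model of Hong et al. (2021), round $t$ has a latent state $z_t\in[L]$, which is fixed in advance. The state determines the distribution of the context $x_t\in[X]$, and of the reward $r_t\in[0,1]$ given the context and the action $a_t\in[K]$. Let $V_t(\pi)$ be the expected reward of policy $\pi$ in round $t$.

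The offline phase outputs a *library* $\Pi=(\pi_1,\dots,\pi_L)$. An online algorithm $\mathcal E$ receives $\Pi$ and learns from bandit feedback (their Algorithm 4). Its regret against the optimal policies $\pi_z^*$ equals
$$\sum_{t=1}^T\big(V_t(\pi^*_{z_t})-V_t(\pi_{z_t})\big)+\mathcal R,\qquad \mathcal R=\sum_{t=1}^T V_t(\pi_{z_t})-\mathbb E\sum_{t=1}^T r_t .$$
The first term is the offline error. We study the *deployment regret* $\mathcal R$.

### 2.2 Fixed Share

Fixed share (Herbster and Warmuth, 1998) on $N$ options starts from the uniform distribution $p_1$. Given scores $y_i\in\mathbb R^N$, it sets $p_{i+1}=(1-1/T)\tilde p_i+1/(NT)$, where $\tilde p_i\propto p_i\exp(y_i)$. For $n\le T$ and any options $e_1,\dots,e_n$ with at most $\sigma$ segments,
$$\sum_i y_i(e_i)\le\sum_i\log\langle p_i,\exp(y_i)\rangle+\sigma\log(NT).\tag{2}$$
Indeed, $\prod_i\langle p_i,\exp(y_i)\rangle$ is the mean of $\exp\sum_i y_i(e_i')$ over a Markov chain $e'$, and this chain gives $e_{1:n}$ probability at least $(NT)^{-\sigma}$.

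For fixed gains $g_i(e)\in[-1,1]$ and bandit feedback, Exp3.S (Auer et al., 2002) draws $E_i\sim p_i$ and uses $y_i(e)=-\eta(1-g_i(e))\mathbb 1[E_i=e]/p_i(e)$. Since $\exp(y)\le1+y+y^2/2$ for $y\le0$, (2) gives
$$\mathbb E\sum_i g_i(E_i)\ge\sum_i g_i(e_i)-\frac{\sigma\log(NT)}{\eta}-2\eta Nn.\tag{3}$$

## 3 Setting

Let $K,T\ge2$ and $1\le J\le S$, and write $\bar X=\min\{X,K\}$.

**Assumption 1.** The online sequence $z_{1:T}$ has at most $S$ segments. Every change is a step $z\to z+1$, except for at most $J-1$ arbitrary jumps.

The starting state and the segment lengths are unrestricted. For example, the library may list many logged sessions one after another. Then $J=1$ covers a new user who repeats one of these sessions at their own pace.

The agent knows $\Pi,S,J$ and $T$. It does not know $z_{1:T}$ or the distributions. Let $\mathcal R^*$ be the infimum over algorithms of the worst-case $\mathcal R$, taken over libraries, distributions, and sequences that satisfy Assumption 1.

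## 4 Lower Bound

**Theorem 1.** *Let $T\ge SK$ and $L\ge CS^2K\bar X\log(SK)$. Then*
$$\mathcal R^*\ge c\left(\sqrt{JKT}+\frac{(K\bar X)^{1/4}\sqrt{ST}}{\log(4S)}\right).$$
*This holds with Bernoulli rewards, and with each $\pi_z$ deterministic and optimal in state $z$.*

The first term is standard. We describe the construction for the second term here and defer the proofs to Appendix A. It uses no jumps.

Contexts are uniform on $[\bar X]$ in every state. In this section and Appendix A we write $X$ for $\bar X$. For a small absolute constant $c_0$, let
$$k=\log_2(4S),\quad n=\lfloor S/k\rfloor,\quad \ell=\Big\lfloor \frac{T}{2n}\Big\rfloor,\quad h=40\sqrt{K/X},\quad \epsilon=\frac{c_0}{k},\quad\Delta^2=\frac{\epsilon hX}{\ell}.$$
If $n=0$, then $S$ is bounded and the first term suffices. Otherwise $\ell\ge K$ and $\Delta\le1/4$.

**Library.** A *word* is a list of $S$ independent, uniformly random maps $[X]\to[K]$. The library concatenates $N=\lfloor L/S\rfloor$ independent words $W^1,\dots,W^N$ and is padded arbitrarily. Deployment takes place in a uniformly chosen word.

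**Pace.** Let $d_i$ be the largest power of two that divides $i$. Set $j_0=0$ and $j_i=j_{i-1}+1+U_i$, where the $U_i$ are independent and uniform on $[d_i]$. For $i=1,\dots,n$:

1. The latent state spends exactly $d_i$ rounds passing through positions $j_{i-1}+1,\dots,j_i-1$ of the word.
2. It then stays at position $j_i$ for $\ell$ rounds, which we call *epoch* $i$.

Since $\sum_i(d_i+1)\le n(\log_2n+2)\le S\le T/2$, this schedule fits in the word and in the horizon. Spare rounds are spent at position 1 at the start. The times of the epochs are thus deterministic.

**Rewards.** For the state $z$ of an epoch and each context $x$, action $\pi_z(x)$ is *planted*. In addition, each action is independently a *decoy* with probability $1/h$. Planted and decoy actions are *good* and have mean $1/2+\Delta$. All other actions, and all actions in all other states, have mean $1/2$.

Let $P_1$ be the resulting law. Define a null law $P_0$ in the same way, except that the planted actions are fresh uniform draws, independent of the library.

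**Lemma 1.** *For every algorithm:*

*(a) Under $P_0$, the expected fraction of epoch rounds with a good action is at most $0.65$.*

*(b) The joint laws of the library and the observed history under $P_0$ and $P_1$ are within $0.15$ in total variation.*

The decoys are too rare to be found reliably. They are still common enough that a good action, once found, says little about the word. The irregular pace prevents this weak evidence from accumulating.

## 5 Online Deployment

Let $\kappa=\lceil\log_2(2KLT)\rceil$.

**Theorem 2.** *There is a polynomial-time algorithm such that, for every library and every sequence satisfying Assumption 1,*
$$\mathcal R\le C\kappa^{8}\Big(\sqrt{JKT}+(K\bar X)^{1/4}\sqrt{ST}\Big).$$
*The bound also holds when the contexts and rewards are an arbitrary table fixed in advance.*

For $X>K$, Exp4.S already gives $O(\sqrt{SKT\log(LT)})$ (Luo et al., 2018). So let $X\le K$, and set
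$$m=\Big\lceil\sqrt{K/X}+\frac{JK}{SX}\Big\rceil .$$
Cut $[L]$ into *cells* of $m$ consecutive states, the last one possibly shorter. For a cell $D$ and deterministic sub-policies, let $D(x)=\{\pi_z(x):z\in D\}$. Assumption 1 implies that
$$z_{1:T}\text{ has at most }S\text{ segments, and its sequence of cells has at most }2J+S/m.\tag{4}$$
This property passes to subsequences.

The choice of $m$ comes from the following balance. Testing $m$ actions per context costs regret about $\sqrt{mXST}$, which equals the cost of $SX$ missed discoveries. Locating a new cell costs about $K/m$ missed discoveries, and the cell changes about $S/m$ times. The two costs agree when $m^2=K/X$.

Our algorithm has two parts. A weak learner collects a small fraction of the comparator's advantage, and boosting turns this into a regret bound. The proofs are in Appendix B.

### 5.1 Weak Learner

Consider a game with $n\le T$ rounds, where $n$ is unknown. The contexts $x_t$ and gains $g_t(a)\in[-1,1]$ are fixed in advance. The learner either picks an action and observes its gain, or abstains and gains $0$. Let $g_t^*=g_t(\pi_{z_t}(x_t))$ and $G=\sum_tg_t^*$.

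**Algorithm 1 (weak learner).** The input is an integer $w\ge1$. Set $\theta=60\sqrt{mw\kappa}$, $\theta'=2\kappa\theta$ and $b=X+K/m$. Maintain a fixed-share distribution $p$ over the cells.

1. *Scales.* Draw $\ell,\ell'$ independently and uniformly from $\{1,2,4,\dots,2^{\kappa-1}\}$. If $\ell\notin[\theta,w]$, always abstain. Otherwise cut the rounds of each context into consecutive *slots* of $\ell$ rounds, and cut the sequence of all rounds into consecutive *blocks* of $\ell'$ rounds. Set $q=\ell/(4mw)$.
2. *Candidates.* When a slot of context $x$ begins, draw $2m$ candidates independently from $\nu_x$. With probability $1/2$, $\nu_x$ returns a uniform action. Otherwise it returns $\pi_z(x)$, where $D\sim p$ and $z$ is uniform in $D$.
3. *Labels.* Independently give each round at most one label: $j$ with probability $q$ for each $j\in[2m]$, and *exploit* with probability $1/2$. Abstain in unlabeled rounds.
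4. *Tests.* Test $j$ of a slot plays candidate $j$ in the slot's rounds with label $j$. It succeeds when its total gain reaches $q\theta/2$. It fails when its total falls to $-3q\theta'$ or the slot ends. After it stops, it abstains.
5. *Exploitation.* Each context runs one copy of Exp3.S on its exploit rounds, with $\eta=64\kappa/\theta$. The $2m+1$ options are to abstain or to play the current candidate $j$.
6. *Update.* A slot that lies wholly in one block and has a successful test yields a *hit* $(x,a)$, where $a$ is the candidate of its lowest-numbered successful test. At the end of a block, update $p$ with scores $\hat r/b$, where
$$\hat r(D)=\min\Big\{b,\ \sum_{\text{hits }(x,a)\text{ of the block}}\frac{\mathbb 1[a\in D(x)]}{2m\,\nu_x(a)}\Big\}.$$

**Lemma 2.** *Let $\beta=(8\kappa)^{-4}$. For every sequence satisfying (4), the expected gain of Algorithm 1 is at least*
$$2\beta G-C\kappa^{3/2}\sqrt{mw}\,(SX+n/w).$$

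### 5.2 Boosting

If $\beta T<SX$, Theorem 2 follows from $\mathcal R\le T\le\sqrt{SXT/\beta}$. Otherwise let $I$ be the largest integer with $\beta(1-\beta)^{I-1}T\ge SX$. Define probabilities
$$s_0=(1-\beta)^I,\qquad s_i=\beta(1-\beta)^{I-i}\quad(1\le i\le I).$$

**Algorithm 2 (deployment).** Keep $I$ independent copies of Algorithm 1, with $w_i=\lceil s_iT/(SX)\rceil$. In round $t$:

1. Set $u_t^0=1$. For $i=1,\dots,I$, compute what copy $i$ would do if its next context were $x_t$, without advancing it, and toss a fair coin. If the copy proposes an action and the coin shows heads, let $u_t^i$ be that action. Otherwise let $u_t^i=u_t^{i-1}$.
2. Draw $i_t\sim(s_0,\dots,s_I)$, play $u_t^{i_t}$, and observe the reward $r_t$.
3. If $i_t\ge1$, advance only copy $i_t$. If it proposed an action, report the gain $r_t$ on heads and $-r_t$ on tails.

Each copy improves on the one below it and has no effect on it. Theorems 1 and 2 together give our main result.

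**Corollary 1.** *If $T\ge SK$ and $L\ge CS^2K\bar X\log(SK)$, then $\mathcal R^*$ equals (1) up to factors polynomial in $\log(KLT)$.*

## 6 Related Work

**Switching bandits.** The rate $\tilde O(\sqrt{SKT})$ is due to Auer et al. (2002), and to Luo et al. (2018) for policies. To our knowledge, it is the best previous bound in our setting. Zhang (2026) attains it without knowing $S$. That algorithm tests a main learner on dyadic intervals in separate rounds, and we use both devices. Hong et al. (2020) study latent transitions with given reward and transition models, or priors over them.

**Structured comparators.** Priors over expert sequences exploit recurrence or order under full information (Bousquet and Warmuth, 2002; Koolen and de Rooij, 2013). Zheng et al. (2019) observe that the direct bandit version improves only logarithms, and they obtain larger gains by assuming sparse losses. Theorem 2 improves the power of $K$ without restricting the rewards.

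**Techniques.** Stacking online learners on residual gains appears in online submodular maximization (Streeter and Golovin, 2008) and online boosting (Beygelzimer et al., 2015; Brukhim and Hazan, 2021). Our second-moment argument follows Arias-Castro et al. (2008), who hide a path in Gaussian noise using the unpredictable paths of Benjamini et al. (1998). Their observations are passive, while our agent knows the library and chooses what to observe. We remove this dependence with a mutual-information bound in the style of Russo and Zou (2016).

## 7 Conclusions

We determined the value of a logged order for online deployment, up to logarithmic factors. It replaces $\sqrt K$ in the switching regret by $(K\min\{X,K\})^{1/4}$. In particular, the deployment term of Hong et al. (2021) is nearly optimal with many contexts and polynomially loose with few.

The lower bound needs a long library. It covers every algorithm that receives only the sub-policies, but not algorithms that also receive reward models. We leave these two extensions, and the exact logarithmic factors, to future work.

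## A Proofs for the Lower Bound

We first consider one context in one epoch under $P_0$. Let $\lambda(a)$ be $K$ times the posterior probability that $a$ is planted. Equivalently, $\lambda(a)$ is the likelihood ratio of "$a$ is planted" against $P_0$. Note that $40\le h\le40K$.

**Lemma 3.** *For any strategy with $\tau$ pulls, let $v=12h\Delta^2\tau$. Then*
$$\mathbb E\,\frac1K\sum_a\lambda(a)^2\le1+\frac{162v}{K},$$
*and the expected fraction of good pulls is at most $(1+\sqrt v)\big(1/K+(1+\sqrt v/K)/h\big)$.*

*Proof.* Let $Q$ be the law with decoys only, and let $Q_a$ be $Q$ conditioned on $a$ being a decoy. Then $Q_a$ is also the law of the observations when $a$ is planted. On the observations,
$$u_a=\frac{dQ_a}{dQ}=h\,Q(a\text{ is a decoy}\mid\text{observations})\in(0,h].$$
Under $Q$, the posterior is a product over actions, even with adaptive pulls. Hence $\mathbb E_Qu_a=1$, and $\mathbb E_Qu_au_{a'}=1$ for $a\ne a'$.

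For the same reason, the predictive laws of $Q$ and $Q_a$ differ only at pulls of $a$. Each such pull adds at most $6\Delta^2$ to $\mathrm{KL}(Q\|Q_a)$. Thus $\sum_a\mathbb E_Q[u_a-1-\log u_a]\le6\Delta^2\tau$. Since $(u-1)^2\le2\max\{u,1\}(u-1-\log u)$,
$$\sum_a\mathbb E_Q(u_a-1)^2\le v,\qquad \operatorname{Var}_Q(\bar u)\le v/K^2,\qquad\text{where }\bar u=\frac1K\sum_au_a .$$

We have $dP_0/dQ=\bar u$ and $\lambda(a)=u_a/\bar u$, so
$$\mathbb E\,\frac1K\sum_a\lambda(a)^2-1=\mathbb E_Q\frac{\sum_a(u_a-\bar u)^2}{K\bar u}.$$
The event $\bar u\ge1/2$ contributes at most $2v/K$. Its complement has probability at most $4v/K^2$, and the integrand is always at most $h\le40K$. This proves the first claim.

For the second claim, the $P_0$-density of the observations jointly with "$a$ is good", relative to $Q$, is
$$\frac{u_a}{K}+\frac1K\sum_{a'\ne a}\frac{u_{a'}u_a}{h}\le u_a\Big(\frac1K+\frac{\bar u}{h}\Big).$$
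The expected fraction is therefore at most $\mathbb E_Q[\max_au_a\,(1/K+\bar u/h)]$. Apply Cauchy–Schwarz with $\|\max_au_a\|_2\le1+\sqrt v$ and $\|\bar u\|_2\le1+\sqrt v/K$. ∎

**Proof of Lemma 1(a).** Condition on the contexts of an epoch, and let context $x$ occur $\tau_x$ times. Under $P_0$, all other contexts and epochs can be simulated with private randomness, so Lemma 3 applies to $x$.

If $\tau_x\le20\ell/X$, then $\sqrt v\le h\sqrt{240\epsilon}\le10^{-4}h$ for small $c_0$, and the good fraction is at most $0.55$. The context of any given round has expected count at most $1+\ell/X\le2\ell/X$. By Markov's inequality, this count exceeds $20\ell/X$ with probability at most $0.1$. ∎

Next let $\lambda=(\lambda_{i,x}(a))$ collect the likelihood ratios of all epochs and contexts. For a map $\pi$ and a word $W$, define
$$\lambda_i(\pi)=\prod_x\lambda_{i,x}(\pi(x)),\qquad\mathcal L(W,\lambda)=\mathbb E_{j}\prod_{i=1}^n\lambda_i(W_{j_i}),$$
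where $\mathbb E_j$ averages over the pace. On the library and history, $dP_1/dP_0=N^{-1}\sum_u\mathcal L(W^u,\lambda)$.

**Lemma 4.** *Let $W$ be a fresh word, independent of everything else. Then $\mathbb E_0\mathcal L(W,\lambda)=1$ and $\mathbb E_0\mathcal L(W,\lambda)^2\le1.01$.*

*Proof.* The average of $\lambda_i(\pi)$ over $\pi$ is $1$, and the positions $j_i$ are distinct. This gives the mean.

The average of $\lambda_i(\pi)^2$ over $\pi$ is $\prod_x\chi_x$, where $\chi_x=K^{-1}\sum_a\lambda_{i,x}(a)^2$. Condition on the library, the past, and the contexts of epoch $i$. Let $F_x$ be the largest conditional mean of $\chi_x$ that any strategy can reach from the current history of context $x$, using the remaining pulls of $x$.

The posterior factorizes over contexts. So a pull changes only one $F_x$, and it does not increase that factor in conditional mean. Thus $\prod_xF_x$ is a supermartingale, and Lemma 3 gives
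$$\mathbb E_0\Big[\prod_x\chi_x\,\Big|\,\text{past}\Big]\le\exp\Big(\frac{1944\,h\Delta^2\ell}{K}\Big)=\exp(1944\cdot1600\,\epsilon)\le1+\delta,\tag{5}$$
where $\delta=1/(400k)$ and $c_0$ is small enough.

Fix two paces $j,j'$, and let $M_i=\prod_{e\le i}\lambda_e(W_{j_e})\lambda_e(W_{j'_e})$. The entry of $W$ at position $\max\{j_i,j_i'\}$ does not appear in $M_{i-1}$, so we may average over it first.

- If $j_i\ne j_i'$, this removes one factor. The other is a likelihood ratio with conditional mean $1$, so $\mathbb E_0M_i=\mathbb E_0M_{i-1}$.
- If $j_i=j'_i$, then (5) gives $\mathbb E_0M_i\le(1+\delta)\mathbb E_0M_{i-1}$.

Hence, for independent $j$ and $j'$,
$$\mathbb E_0\mathcal L^2\le\mathbb E(1+\delta)^{|\{i\in[n]:\,j_i=j_i'\}|}=\sum_{A\subseteq[n]}\delta^{|A|}\,\mathbb P(j_i=j'_i\text{ for all }i\in A).$$
Among any $t$ consecutive indices, one has $d_i>t/2$. So given $j'$ and $j_0,\dots,j_i$, the event $j_{i+t}=j'_{i+t}$ has probability at most $2/t$. Since $\sum_{t\le n}2/t\le2k$, sets of size $r$ contribute at most $(2k\delta)^r=200^{-r}$. The sum is below $1.01$. ∎

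**Proof of Lemma 1(b).** The agent knows the library, so $\lambda$ may depend on the words. We show that it depends little on most of them.

Round each entry of $\lambda$ down to a multiple of $1/(100nX)$, and call the result $\tilde\lambda$. Then $\mathcal L(\cdot,\tilde\lambda)\le\mathcal L(\cdot,\lambda)$. By convexity, the total variation distance is at most
$$\frac1N\sum_u\mathbb E_0\big(1-\mathcal L(W^u,\tilde\lambda)\big)^+ .\tag{6}$$
The $nXK$ entries of $\lambda$ lie in $[0,K]$, and the words are independent. So under $P_0$,
$$\sum_uI(W^u;\tilde\lambda)\le\mathrm{Ent}(\tilde\lambda)\le nXK\log(100nXK+1).$$
The terms of (6) are means of a $[0,1]$-valued function. By Pinsker's and Jensen's inequalities, replacing each $W^u$ by a fresh word $W$ changes (6) by at most $\sqrt{\mathrm{Ent}(\tilde\lambda)/(2N)}$. The assumption on $L$ makes this at most $0.04$.

For a fresh word, $\mathbb E_0\mathcal L(W,\tilde\lambda)\ge(1-1/(100nX))^{nX}\ge0.99$. So undoing the rounding costs at most $0.01$. Finally, Lemma 4 gives $\mathbb E_0(1-\mathcal L(W,\lambda))^+\le0.1$. The total is at most $0.15$. ∎

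**Proof of Theorem 1.** Let $\gamma$ be the fraction of epoch rounds with a good action. Let $f$ be the sum of $r_t-1/2$ over epoch rounds, divided by $\Delta n\ell$ and clipped to $[0,1]$. The reward noise is a martingale, so $\mathbb E|f-\gamma|\le1/(2\Delta\sqrt{n\ell})$ under both laws.

Since $f$ is observed, Lemma 1 gives $\mathbb E_1\gamma\le0.8+1/(\Delta\sqrt{n\ell})$. The average regret under $P_1$ is $\Delta n\ell(1-\mathbb E_1\gamma)$. Using $n\ell\ge T/4$ and $n\ge S/(2k)$,
$$\mathcal R^*\ge\frac{\Delta n\ell}{5}-\sqrt T\ge\frac{c\,(KX)^{1/4}\sqrt{ST}}{k}-\sqrt T.\tag{7}$$

For the first term, we use the standard bandit lower bound (Auer et al., 2002, Theorem 5.1). For $\tau\ge K$ rounds, a Bernoulli bandit with a uniformly random best arm and a suitable gap forces expected regret $c\sqrt{K\tau}$. Take a library with $J$ copies of each constant policy. Jump through $J$ independent such problems, each lasting at least $\lfloor T/J\rfloor$ rounds, and use a new state each time. This gives $\mathcal R^*\ge c\sqrt{JKT}$.

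A suitable convex combination of this bound and (7) absorbs the term $-\sqrt T$. ∎

## B Proofs for Online Deployment

We first analyze Algorithm 1. Let $B=SX+n/w$.

For $\ell\in[\theta,w]$, a complete slot is *lit* if $z_t$ is constant on it, its sum of $g_t^*$ is at least $\theta$, and all its prefix sums exceed $-2\theta'$. For other $\ell$, no slot is lit. A complete block is *lit* if $z_t$ is constant on it and it wholly contains at least $X$ lit slots. Let $Y$ be the number of lit blocks, and $H$ the number of hits.

**Lemma 5.** *Over the choice of $\ell$ and $\ell'$, we have $X\,\mathbb EY\ge G/(16\kappa^4\theta)-3B$.*

*Proof.* We use twice that every interval in $[T]$ is a disjoint union of at most $2\kappa$ dyadic intervals.

List the rounds of each context in order. Cut each list at the changes of $z_t$ and after every $w$ rounds. This gives at most $B$ stretches in total. Split each stretch greedily into intervals, ending an interval as soon as its sum of $g_t^*$ reaches $\theta'$ in absolute value. Let $U$ intervals end with sum at least $\theta'$. Then $G\le2\theta'U+\theta'B$.

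Each of these $U$ intervals contains a dyadic piece, in the numbering of its context, with sum at least $\theta$. The length of the piece lies in $[\theta,w]$, and its prefix sums exceed $-2\theta'$. So if $Y_\ell$ counts the lit slots at scale $\ell$, then $\sum_\ell Y_\ell\ge U$.

Now fix $\ell$. There are $\lfloor Y_\ell/(4\kappa X)\rfloor$ disjoint intervals of $[n]$ in each of which $4\kappa X$ lit slots begin. Each contains a dyadic interval in which at least $2X$ lit slots begin. At most one slot per context runs past its end, so it wholly contains at least $X$ lit slots. At most $S$ of these disjoint dyadic intervals contain a change of $z_t$.

Hence the number of lit blocks, summed over $\ell'$, is at least $Y_\ell/(4\kappa X)-2S$. Averaging over both scales gives $X\,\mathbb EY\ge U/(4\kappa^3)-2SX$. Substitute $U\ge G/(4\kappa\theta)-B/2$. ∎

Call the labels *accurate* if the following holds for every slot prefix, action and label. The action's gain on the prefix rounds with that label, divided by the label's probability, is within $\theta/8$ of its gain on the whole prefix.

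**Lemma 6.** *Fix $\ell\in[\theta,w]$. The labels are accurate with probability at least $1-1/T$. When they are:*

*(a) In a lit slot, every test of the comparator's action succeeds.*

*(b) If a test succeeds, its candidate gains at least $\theta/8$ on the exploit rounds of the slot up to that time.*

*Proof.* Each label has probability at least $q$, and $\theta\le\ell$. By Bernstein's inequality, each condition fails with probability at most $2\exp(-q\theta^2/(134\ell))\le2e^{-6\kappa}$. Since $2m+1\le7K$, there are at most $7K^2T$ conditions. The union bound gives the first claim.

In (a), the test's total stays above $-q(2\theta'+\theta/8)>-3q\theta'$, and it would end at $7q\theta/8$ or more. In (b), the whole prefix has gain at least $3\theta/8$, so its exploit rounds have gain at least $\theta/8$. ∎

**Lemma 7.** *Given $\ell\in[\theta,w]$, $\ell'$ and accurate labels, $\mathbb EH\ge XY/4-3\kappa SX$.*

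*Proof.* The definition of $\nu_x$ gives
$$2m\,\nu_x(a)\ge p(\{D:a\in D(x)\})+m/K.\tag{8}$$
So in each block, $\langle p,\hat r\rangle$ is at most the number of hits. Let $D^*$ be the comparator's cell at the start of the block. Apply (2) and (4), using $e^y\le1+2y$ on $[0,1]$:
$$\sum_{\text{blocks}}\hat r(D^*)\le2H+b\kappa(2J+S/m)\le2H+6\kappa SX.\tag{9}$$
The last step uses $J\le S$, $JK/m\le SX$ and $K/m^2\le X$.

Consider a lit block, condition on the history before it, and choose $X$ lit slots inside it. Let slot $i$ have context $x_i$ and comparator action $a_i^*$. Define
$$Z_i=\frac{\mathbb 1[\text{slot }i\text{ yields the hit }(x_i,a_i^*)]}{2m\,\nu_{x_i}(a_i^*)},\qquad Z=\sum_{i=1}^XZ_i.$$
Given the labels, the outcome of a test depends only on its candidate. So the $Z_i$ are independent, and $Z_i\le K/m$ by (8). By Lemma 6(a),
$$\mathbb EZ_i=\frac1{2m}\sum_{j=1}^{2m}\mathbb P(\text{tests }1,\dots,j-1\text{ fail})\in\big[1-\mathbb P(\text{slot }i\text{ has a hit}),\,1\big].$$
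It follows that $\mathbb EZ^2\le(K/m+X)\,\mathbb EZ=b\,\mathbb EZ$. Since $\hat r(D^*)\ge\min\{b,Z\}\ge Z-Z^2/(4b)$,
$$\mathbb E\,\hat r(D^*)\ge\tfrac34\,\mathbb EZ\ge\tfrac34\big(X-\mathbb E[\text{hits in the block}]\big).$$
Summing over lit blocks and using (9) gives $\frac34(XY-\mathbb EH)\le2\,\mathbb EH+6\kappa SX$. Rearranging proves the lemma. ∎

**Proof of Lemma 2.** Fix $\ell\in[\theta,w]$ and $\ell'$. Since $q\theta\ge1$, each test loses at most $3q\theta'+1\le4q\theta'$. At most $n/\ell+X$ slots begin, so all tests together lose at most $2\theta'(n/w+X)\le4\kappa\theta B$.

Now condition on accurate labels and on all candidates. These do not depend on the exploit choices, so (3) applies to each copy of Exp3.S. Compare with the option sequence that follows each hit's candidate from the start of its slot until its test succeeds, and abstains otherwise.

Over all contexts, this sequence has at most $2H+X$ segments. By Lemma 6(b), it gains at least $\theta H/8$. Since $\log((2m+1)T)\le2\kappa$, the expected exploit gain is at least
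$$\frac{\theta H}{8}-\frac{2\kappa(2H+X)}{\eta}-6\eta mn\ge\frac{\theta H}{16}-\theta B.$$

By Lemma 7, the expected total gain given accurate labels is at least $\theta XY/64-7\kappa\theta B$. Inaccurate labels have probability at most $1/T\le1/2$ and cost at most $T$. So the expected gain given $\ell,\ell'$ is at least $\theta XY/128-8\kappa\theta B$. This also holds for $\ell\notin[\theta,w]$, where the gain and $Y$ are both zero.

Lemma 5 now bounds the expected gain from below by $G/(2048\kappa^4)-9\kappa\theta B$, as claimed. ∎

**Proof of Theorem 2.** Draw all contexts and all potential rewards $r_t(a)$ in advance, and condition on them. If the sub-policies are stochastic, the agent draws one action from $\pi_z(\cdot\mid x)$ for each pair $(z,x)$ at the start. This preserves the comparator's expected reward. So it suffices to treat a fixed table and deterministic sub-policies.

Let $R_i=\mathbb E\sum_t\big(r_t(\pi_{z_t}(x_t))-r_t(u_t^i)\big)$. The index $i_t$ is independent of $u_t^0,\dots,u_t^I$, so $\mathcal R=\sum_is_iR_i$.

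Fix $i\ge1$. Condition on $i_{1:T}$, on all coins, and on the private randomness of copies $1,\dots,i-1$. This fixes every $u_t^{i-1}$. On the rounds with $i_t=i$, copy $i$ therefore faces the fixed table
$$g_t(a)=\begin{cases}r_t(a)&\text{if its coin shows heads},\\-r_t(u_t^{i-1})&\text{otherwise},\end{cases}$$
and Lemma 2 applies.

Now remove the conditioning. The copy's proposal in round $t$ and the action $u_t^{i-1}$ are independent of its coin and of $i_t$. Hence its expected gain is $s_i(R_{i-1}-R_i)$, while $\mathbb EG=s_iR_{i-1}/2$ and $\mathbb En=s_iT$. Since $s_iT\ge SX$, Lemma 2 gives
$$s_iR_i\le(1-\beta)s_iR_{i-1}+A\sqrt{s_i},\qquad A=C\kappa^{3/2}\sqrt{mSXT}.$$

For $i\ge2$ we have $(1-\beta)s_i=s_{i-1}$. For $i=1$, the choice of $I$ gives $(1-\beta)s_1R_0\le\beta s_0T\le SX$. By induction and $1-\sqrt{1-\beta}\ge\beta/2$,
$$s_iR_i\le SX+A\sum_{j=1}^i\sqrt{s_j}\le SX+\frac{2A\sqrt{s_i}}{\beta}.$$
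Sum over $i$, using $s_0R_0\le SX/\beta$, $I\le1+\kappa/\beta$ and $SX\le T$:
$$\mathcal R\le(I+1/\beta)SX+4A\beta^{-3/2}\le C\kappa^{8}\sqrt{mSXT}.$$
Finally, $X\le K$ gives $mSX\le JK+2S\sqrt{KX}$, which proves the bound. Each round takes time polynomial in $K$, $L$ and $\log T$. ∎
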